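\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Th}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}
\def\bB{{\bf B}}
\def\bS{{\bf S}}
\def\bb{{\boldsymbol\beta}}
\def\bG{{\boldsymbol\Gamma}}
\def\bSig{{\boldsymbol\Sigma}}
\def\cH{{\cal H}}
\def\cI{{\cal I}}
\def\cY{{\cal Y}}
\def\ii{{\rm i}}

\begin{document}

\begin{center}
{\Large\bf The price of a growing number of knots in\\[1mm]
spline regression with normal measurement error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Spline methods for measurement error regression treat the regression
function as parametric and then let the number of knots grow. We study
how accurate any method can be when the regression function is exactly a
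bounded spline with $K$ pieces and known, quasi-uniform knots. The
covariate has an unknown density that is bounded away from zero on a
compact interval, and the measurement and regression errors are normal
with known variances. For all $K\le c\log n/(\log\log n)^2$, we show that
minus the logarithm of the minimax sup-norm risk has order $(\log n)/K$,
up to powers of $\log K$. When $\log K=o\{(\log\log n)^{1/3}\}$, the risk
is $n^{-\{1+o(1)\}/(2K)}$. A polynomial minimax rate is attainable if and
only if $K$ stays bounded. The lower bound uses a spline whose values
repeat on many widely separated scales. We also show that, along accurate
spline approximations of a smooth nonpolynomial function, every
conditionally unbiased estimating equation has sandwich variance at least
$\exp(cK\log K)$.
\end{abstract}

{\it Keywords:} Errors in covariates, method of moments, minimax lower
bound, regression spline, semiparametric information.

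\section{Introduction}

Suppose that $Y=m(X)+\epsilon$, and that the covariate $X$ is seen only
through $W=X+U$. The goal is to recover $m$ from $n$ independent copies of
$(W,Y)$. If $U$ is normal and $m$ is only known to have a few derivatives,
the best rate is a power of $1/\log n$ \citep{ft1993}. In the companion
problem of density estimation, compact support of $X$ improves the rate
but leaves it logarithmic \citep{meister2007}. A popular response to these
slow rates is to represent $m$ by a spline \citep{cmr1999,bcr2002}, in the
hope that a finite dimensional model will behave as it does without
measurement error.

\cite{jmc2018} pursue this idea without modeling the distribution of $X$.
They take $X$ to be compactly supported and both error densities to be
known, estimate the spline coefficients by the method of \cite{tm2004},
and increase the number of knots with $n$. Their Theorem 2 states that the
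error free nonparametric rate results. Its conditions include a lower
bound on the singular values of the derivative of the estimating equation.
This raises a question that comes before any approximation error. If $m$
is exactly a spline with $K$ pieces, how fast does the attainable accuracy
deteriorate as $K$ grows?

We answer this question for normal errors and known, quasi-uniform knots.
Without measurement error, the sup-norm risk has order $(K\log K/n)^{1/2}$,
so $K$ enters as a factor. With measurement error, $K$ enters the exponent.
The minimax risk $R_{n,K}$ satisfies
\begin{equation}\label{eq:intro}
\frac{c}{\log K}\,\frac{\log n}{K}\ \le\ \log\frac1{R_{n,K}}\ \le\
C(\log K)^2\,\frac{\log n}{K}
\end{equation}
for large $n$ and all $2\le K\le c\log n/(\log\log n)^2$. When
$\log K=o\{(\log\log n)^{1/3}\}$, the middle term is asymptotic to
$(\log n)/(2K)$. No polynomial rate holds uniformly once $K$ is unbounded,
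however slowly it grows. Thus, for normal errors, the rate stated by
\cite{jmc2018} cannot hold uniformly even when there is no approximation
error. We also give a bound that is not a worst case bound. At accurate
spline approximations of any smooth nonpolynomial function, conditionally
unbiased estimating equations, such as the one they use, have variance
that grows faster than exponentially in $K$.

The closest earlier results concern a parameter of fixed dimension.
\cite{taupin2001} and \cite{bt2008} give upper bounds, which are
root-$n$ for polynomial and some other analytic regression functions. For
the piecewise smooth examples of \cite{bt2008}, the bounds under normal
measurement error have the form $\exp\{-c(\log n)^a\}$ with $a<1/2$. These
authors do not assume compact support or a known law of $\epsilon$. Our
upper bounds use both assumptions, while our lower bound only becomes
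stronger because of them. We are not aware of an earlier minimax lower
bound for the spline model in terms of its number of knots.

Several of our tools come from finite mixtures. In that setting the minimax
exponent depends on the number of components although the pointwise rate
is root-$n$ \citep{hk2018}. Moment matching, projection of estimated
moments onto the model, and polynomial interpolation are used there by
\cite{wy2020}, and polynomials vanishing on the support are used by
\cite{lindsay1989}. A direct adaptation of moment matching to splines loses
a factor $\exp(-C\log K\log n/\log\log n)$. This loss swamps $n^{-1/(2K)}$
as soon as $K\log K$ is much larger than $\log\log n$. Our main new step is
a multiscale construction that divides the exponent of the loss by
nearly $K$.

Section \ref{sec:method} describes the model and two types of estimator.
Section \ref{sec:asym} states the results, and Section \ref{sec:disc}
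discusses their limits. All proofs are in the Appendix.

\section{Spline model and estimation procedures}\label{sec:method}

\subsection{Moment-based estimation}\label{sec:moment}

Let $0=t_0<t_1<\dots<t_K=1$, with $K\ge2$, so that there are $K-1$ interior
knots. The knot intervals are $I_j=[t_{j-1},t_j)$, the last one being
closed. Let $\bB_r(x)$ be the vector of Bsplines of order $r$ with these
simple interior knots, normalized to sum to one \citep{deboor1978}, and let
$m(x)=\bB_r\trans(x)\bb$. On $I_j$, the function $m$ equals a polynomial
$p_j$ of degree less than $r$. We call $p_j$ a \emph{piece} of $m$, and we
regard it as defined everywhere. We write $f$ for the probability density
function (pdf) of $X$ and $\|\cdot\|$ for the supremum norm on $[0,1]$.

The moments
\[
\mu_{sl}(m,f)=\int_0^1x^sm(x)^lf(x)dx,\qquad s,l\ge0,
\]
have the usual unbiased estimators under normal errors
\citep{stefanski1989}. Let $H_s(w,\sigma)=E(w+\ii\sigma Z)^s$, where $Z$ is
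standard normal, and put
\[
\wh\mu_{sl}=n^{-1}\sum_{i=1}^nH_s(W_i,\sigma_U)H_l(Y_i,\sigma_\epsilon),
\qquad
\|\mu\|_*=\sup_{s,l\ge0}\frac{|\mu_{sl}|}{(s+l)!}.
\]
Let $(\wh m,\wh f)$ minimize $\|\wh\mu-\mu(m,f)\|_*$, to within $1/n$, over
the parameter set $\Theta_K$ defined in Section \ref{sec:asym}. Taking the
first such pair in a fixed countable dense subset makes the choice
measurable. Our estimator of $m$ is $\wh m$.

\subsection{Estimation through estimating equations}\label{sec:ee}

The method of \cite{tm2004} solves an integral equation to obtain a
function $\bS(W,Y,\bb)$, of the same dimension as $\bb$, such that
\begin{equation}\label{eq:cond}
E\{\bS(W,Y,\bb)\mid X\}={\bf 0}.
\end{equation}
This is the content of equation (2) of \cite{jmc2018}. One then solves
$\sum_i\bS(W_i,Y_i,\bb)={\bf0}$. Let $\bS_\bb$ be the score for $\bb$
computed from the true pdf of $(W,Y)$, and let $\bSig=E(\bS\bS\trans)$ and
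$\bG=E(\bS\bS_\bb\trans)$. When differentiation under the integral is
allowed, $\bG=-E(\partial\bS/\partial\bb\trans)$. The sandwich formula
assigns the variance $\sigma^2(x)/n$ to the fitted value at $x$, where
\begin{equation}\label{eq:sand}
\sigma^2(x)=\bB_r\trans(x)\bG^{-1}\bSig(\bG^{-1})\trans\bB_r(x).
\end{equation}
The error free rate would require $\sigma^2(x)=O(K)$.

\section{Asymptotic results}\label{sec:asym}

\subsection{Results on the minimax lower bound}

Our conditions are as follows.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c:err} $X$, $U$ and $\epsilon$ are independent,
$U\sim N(0,\sigma_U^2)$ and $\epsilon\sim N(0,\sigma_\epsilon^2)$. Both
variances are positive and known.
\item\label{c:knots} The order $r\ge1$ is fixed and the knots are known.
For a constant $c_h\ge1$, every knot interval has length between
$1/(c_hK)$ and $c_h/K$.
\item\label{c:f} The pdf $f$ is supported on $[0,1]$, where $f\ge c_f$ for
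a known $c_f\in(0,1)$.
\item\label{c:m} $m$ is a spline of order $r$ with these knots, and
$\|m\|\le1$.
\end{enumerate}

Conditions \ref{c:err} and \ref{c:knots} give the normal case of the
setting of \cite{jmc2018}. Condition \ref{c:f} guarantees that each knot
interval receives data, and Condition \ref{c:m} removes the approximation
error. Let $\Theta_K$ be the set of pairs $(m,f)$ satisfying \ref{c:f} and
\ref{c:m}, and define
\[
R_{n,K}=\inf_{\wt m}\sup_{(m,f)\in\Theta_K}E\|\wt m-m\|,
\]
where the infimum is over all estimators.

The lower bound does not rely on rough functions. To make this precise,
fix an integer $q\ge0$ and let $\|g\|_{C^q}=\max_{j\le q}\|g^{(j)}\|$. Let
$\Theta_K^q$ consist of the pairs in $\Theta_K$ for which
$\|f-1\|_{C^q}\le1-c_f$ and the derivatives of $m$ up to order $r-1$ are
bounded by one between the knots. Throughout,
\[
k_n=\frac{\log n}{\log\log n},\qquad \xi=\frac{(\log K)^3}{\log\log n}.
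\]
Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that
depend only on $r,c_h,c_f,\sigma_U,\sigma_\epsilon$ and $q$. They may change
from line to line. They never depend on $n$ or $K$.

\begin{Pro}\label{pro:pair}
Assume Conditions \ref{c:err} and \ref{c:knots}, and let $n\ge n_0$ and
$2\le K\le k_n$. Put $C_0=(2r+2)c_h^2$. Let either $S=1$, or
$S=(D+2)2^D\le K/(2C_0)$ for an integer $D\ge1$. Then there are
$(m_0,f_0)$ and $(m_1,f_1)$ in $\Theta_K^q$ such that the Kullback--Leibler
divergence between the two laws of $(W,Y)$ is at most $1/n$, and
\begin{equation}\label{eq:sep}
\log\frac1{\|m_0-m_1\|}\le
\frac{\log n}{2K}\left(1+C\,\frac{S-1}K+C\,\frac{K\xi}S\right).
\end{equation}
\end{Pro}

The idea is as follows. We add a small bump to a spline, near a point $x$
where the spline vanishes. Interpolation in the response variable replaces
the displaced mass by signed masses at the points $(x,p_j(x))$, which lie
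on the extensions of the pieces. Each signed mass is then moved along its
piece, keeping about $k_n$ moments fixed, to the set where that piece is in
use. There it becomes a change in $f$.

Such a move inflates the mass enormously if the piece is in use on only one
interval. It costs much less if the piece recurs on many evenly spread
intervals. However, recurrence reduces the number of distinct pieces, and
that number determines the interpolation error. We therefore spend about
$S$ intervals on a ladder of constant pieces, in which the smallest values
recur most often. The small values make the interpolation weights of the
larger ones tiny, and this pays for moving their masses. Optimizing over
$S$ gives our main result.

\begin{Th}\label{th:lower}
Assume Conditions \ref{c:err} and \ref{c:knots}. For $n\ge n_0$ and
$2\le K\le k_n$,
\[
R_{n,K}\ \ge\ \inf_{\wt m}\sup_{(m,f)\in\Theta_K^q}E\|\wt m-m\|\ \ge\
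\exp\left\{-\frac{\log n}{2K}\left(1+C\sqrt\xi+C\xi\right)\right\}.
\]
\end{Th}

Proposition \ref{pro:pair} and Theorem \ref{th:lower} are proved in
Appendix \ref{app:pair} and \ref{app:lower}.

\subsection{Results on the moment-based estimator}

The next proposition shows how well the moments determine the spline.

\begin{Pro}\label{pro:stab}
Assume Condition \ref{c:knots}. Let $(m,f)$ and $(\wt m,\wt f)$ belong to
$\Theta_K$, and let $\tau=\|\mu(m,f)-\mu(\wt m,\wt f)\|_*$. Then
\begin{equation}\label{eq:stab1}
\|\wt m-m\|^K\le\exp\{CK^2(\log K)^2\}\,\tau,
\end{equation}
and, for every integer $k\ge1$,
\begin{equation}\label{eq:stab2}
\|\wt m-m\|^2\le K^Ce^{-ck/K}\{1+C^k(4k+2r)!\,\tau\}.
\end{equation}
Moreover, $\|\wt m-m\|\le C_m\tau$, where $C_m$ depends on $m$ and the knots
but not on $\wt m$, $f$ or $\wt f$.
\end{Pro}

\begin{Th}\label{th:upper}
Assume Conditions \ref{c:err} -- \ref{c:m}. For $n\ge n_0$ and $K\ge2$, the
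estimator of Section \ref{sec:moment} satisfies
\[
\sup_{(m,f)\in\Theta_K}E\|\wh m-m\|\le
\min\left\{e^{CK(\log K)^2}\,n^{-1/(2K)},\ K^Ce^{-ck_n/K}\right\}.
\]
If the knots and $m$ do not change with $n$, then
$E\|\wh m-m\|=O(n^{-1/2})$.
\end{Th}

\begin{Cor}\label{cor:rate}
Assume Conditions \ref{c:err} and \ref{c:knots}, and let $K=K_n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item The bounds (\ref{eq:intro}) hold if $n\ge n_0$ and
$K\le c\log n/(\log\log n)^2$.
\item If $\log K=o\{(\log\log n)^{1/3}\}$, then
$R_{n,K}=n^{-\{1+o(1)\}/(2K)}$.
\item $R_{n,K}=O(n^{-a})$ for some $a>0$ if and only if the sequence $K_n$
is bounded.
\end{enumerate}
\end{Cor}

The proofs are in Appendix \ref{app:stab} and \ref{app:upper}. Corollary
\ref{cor:rate} describes the passage from polynomial toward logarithmic
rates, and the description is the same for every spline order. With one
interior knot the risk is $n^{-1/4+o(1)}$. With $K\asymp(\log n)^a$ and
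$0<a<1$, it is $\exp\{-(\log n)^{1-a+o(1)}\}$. The last statement of
Theorem \ref{th:upper} shows why the parametric analogy is tempting: the
root-$n$ rate does hold at each fixed spline. It does not hold uniformly,
and so it gives no control over a sequence of splines.

\subsection{Results on estimating equations}

Theorem \ref{th:lower} concerns specially built splines. The next result
concerns the splines that arise in approximating a given smooth function.

\begin{Th}\label{th:var}
Assume Conditions \ref{c:err} -- \ref{c:f}. Let the data be generated by a
spline $m$ with $J$ distinct pieces, each bounded by $B$ in absolute value
on $[0,1]$. Let $\bS$ satisfy (\ref{eq:cond}), with $\bSig$ finite and
$\bG$ invertible. Then
\[
\inf_{x\in[0,1]}\sigma^2(x)\ge(cJ)^J,
\]
where $c>0$ depends only on $B$, $\sigma_U$ and $\sigma_\epsilon$.

In particular, suppose that $m^*\in C^r([0,1])$ is not a polynomial of
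degree less than $r$, and that the splines $m=m_K$ satisfy
$\|m_K-m^*\|=O(K^{-r})$. Then there is a $c'>0$ such that
$\inf_x\sigma^2(x)\ge\exp(c'K\log K)$ for all large $K$ and all such $\bS$.
\end{Th}

The proof is in Appendix \ref{app:var}. Theorem \ref{th:var} holds for any
working model for $f$, including the correct one. Along the splines $m_K$,
the norms of $\bSig$ and $\bG^{-1}$ cannot both be bounded by powers of $K$.
Hence the singular value requirement in Condition (D5) of \cite{jmc2018}
can hold there only at the cost of a superexponentially large $\bSig$. The
sandwich variance $\sigma^2(x)/n$ stays bounded only if $K=O(k_n)$. The
theorem is about exact solutions of (\ref{eq:cond}). It does not cover a
discretized equation that enforces (\ref{eq:cond}) only on a grid, although
Theorem \ref{th:lower} applies to the resulting estimator as to any other.

\section{Discussion}\label{sec:disc}

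We have shown that, with normal errors and an unknown covariate density, a
spline with $K$ pieces can be estimated with worst case accuracy about
$n^{-1/(2K)}$, in the precise sense of Corollary \ref{cor:rate}. The
constant $1/2$ is established only when $\log K=o\{(\log\log n)^{1/3}\}$.
For larger $K$ the two sides of (\ref{eq:intro}) differ by a factor of
order $(\log K)^3$, and we do not know the correct power of $\log K$.

Normality enters the lower bounds through the fact that the error densities
are entire functions. We make no claim for Laplace or uniform errors. For
ordinary smooth errors, \cite{bt2008} obtain root-$n$ rates in piecewise
smooth models by using weight functions that avoid the knots. Our constants
also depend on $\sigma_U$, so the results do not rule out good performance
at moderate $n$ when the measurement error is small. Finally, the estimator
of Section \ref{sec:moment} serves to show that the lower bound is nearly
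attained. We have not studied its computation or its finite sample
behavior.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

Since $K\ge2$, we freely absorb constants into powers of $K$.

\subsection{Preliminary results}

Let $\kappa(x,t)$ denote the function
$(w,y)\mapsto f_U(w-x)f_\epsilon(y-t)$, where $f_U$ and $f_\epsilon$ are
the error densities. The pdf of $(W,Y)$ is
$\int_0^1\kappa\{x,m(x)\}f(x)dx$. Fix $B>0$, which equals one except in
Appendix \ref{app:var}. For $x\in[0,1]$ and real $|t|\le B$,
\[
\kappa(x,t)\ge\pi,\qquad
\pi(w,y)=c\exp\{-\tfrac34(w^2/\sigma_U^2+y^2/\sigma_\epsilon^2)\}.
\]
Let $\cH$ be the Hilbert space with $\|g\|_\cH^2=\int|g|^2/\pi$. Every pdf of
$(W,Y)$ with $\|m\|\le B$ is at least $\pi$. Hence the chi-square divergence
between two such pdfs, and so their Kullback--Leibler divergence, is at
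most their squared distance in $\cH$.

A Gaussian integral shows that $\kappa$ is an entire $\cH$-valued function
of $(x,t)\in\mathbb C^2$, with
\begin{equation}\label{eq:growth}
\|\kappa(x,t)\|_\cH\le\exp\{C(1+|x|^2+|t|^2)\}.
\end{equation}
Cauchy's estimate on a circle of radius $\sqrt L$ then gives
\begin{equation}\label{eq:deriv}
\|\partial_t^L\kappa(x,t)\|_\cH/L!\le(C/\sqrt L)^L,
\qquad x\in[0,1],\quad|t|\le B,\quad L\ge1.
\end{equation}
By the Hermite--Genocchi formula, the same bound holds for each divided
difference of order $L$ of $\kappa(x,\cdot)$ at points of $[-B,B]$. The
right side of (\ref{eq:deriv}) is bounded in $L$.

The first lemma gives the cost of moving a point mass.

\begin{Lem}\label{lem:move}
Let $1\le M\le K\le k$ be integers. Cut an interval $\cI\subset[0,1]$ into
$M$ equal cells, numbered from the left. Let $E$ be a union of $M$ knot
intervals, one inside each cell. There is a smooth function $G(x,z)$,
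vanishing for $z\notin E$, such that for every $x$ in cell
$\lceil M/2\rceil$,
\[
\int G(x,z)g(z)dz=g(x)\ \ \mbox{for all polynomials $g$ of degree less than }k,
\]
and $\|G(x,\cdot)\|_{C^q}\le K^{Ck/M}$.
\end{Lem}

The case $M=1$, $\cI=[0,1]$ allows any single knot interval and any
$x\in[0,1]$.

\begin{proof}
Put $s=\lceil k/M\rceil\le2k/M$ and $\eta=1/(2c_hKs)$. Let $a_1<\dots<a_M$
be the left endpoints of the intervals forming $E$. For $u\in[0,\eta]$,
consider the $Ms\ge k$ points
\[
z_{bj}=a_b+j\eta+u,\qquad 1\le b\le M,\quad0\le j<s.
\]
They lie in $E$, and points with different $b$ are at least $1/(2c_hK)$
apart. Let
\[
\ell_{bj}(x,u)=\prod_{(b',j')\ne(b,j)}\frac{x-z_{b'j'}}{z_{bj}-z_{b'j'}}
\]
be the Lagrange polynomials. The product of the factors with $b'=b$ is at
most $\eta^{1-s}/\{j!(s-1-j)!\}\le(CK)^s$ in absolute value.

Now fix $j'$ and consider the factors with $b'\ne b$. Measure distances in
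units of the cell length, which is at most one, and let
$b_0=\lceil M/2\rceil$. The numerators are at most $|b'-b_0|+1$, so their
product is at most $M^2(b_0-1)!(M-b_0)!$. The denominators are at least
$|b'-b|-1$ when $|b'-b|\ge2$, and at least $1/(2c_hK)$ when $|b'-b|=1$.
Their product is therefore at least $(2c_hKM)^{-2}(b-1)!(M-b)!$. The ratio
is at most
\[
CK^6\binom{M-1}{b-1}\Big/\binom{M-1}{b_0-1}\le CK^6,
\]
because the second binomial coefficient is a central one. Multiplying over
the $s$ values of $j'$ gives $|\ell_{bj}(x,u)|\le K^{Cs}$.

Fix a smooth pdf $\phi$ with compact support in $(0,1)$. Define
\[
G(x,a_b+j\eta+u)=\eta^{-1}\phi(u/\eta)\ell_{bj}(x,u),\qquad u\in[0,\eta],
\]
and let $G=0$ elsewhere. Averaging the Lagrange formula over $u$ gives the
reproducing property. As a function of $u$, $\ell_{bj}$ is a polynomial of
degree less than $2k$. By Markov's inequality for polynomials, each
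derivative in $u$ costs a factor at most $8k^2/\eta\le Ck^4$. Thus
$\|G(x,\cdot)\|_{C^q}\le k^CK^{Cs}$. It remains to note that
$k\le K2^{k/K}\le K^{2k/M}$.
\end{proof}

The second lemma bounds interpolation weights for nodes on separated
scales.

\begin{Lem}\label{lem:weights}
Let $\rho\ge2K$, and let $\cY$ be a set of fewer than $K$ positive numbers,
divided into ordered levels. Suppose that
\begin{enumerate}[label=(\roman*)]
\item each number is at least $\rho$ times every number in a lower level;
\item two numbers in the same level differ by at least $1/K$ times the
larger one.
\end{enumerate}
For $0\le t\le\rho^{-1}\min\cY$, let $w_y=\prod_{y'\ne y}(t-y')/(y-y')$ be
the Lagrange weights of the nodes $\cY\cup\{0\}$. Then $|w_0-1|\le K/\rho$.
If the level of $y\in\cY$ has $b$ members, and $a$ nodes including $0$ lie
below that level, then $|w_y|\le2(2/\rho)^aK^b$.
\end{Lem}

\begin{proof}
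We have $w_0=\prod_{y'\in\cY}(1-t/y')\in[1-K/\rho,1]$. In $|w_y|$, a lower
node contributes a factor at most $(y/\rho)/(y/2)$. A node of the same level
contributes at most $y'/|y-y'|\le K$. The higher nodes together contribute
at most $(1-1/\rho)^{-K}\le2$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:pair}}\label{app:pair}

Put $k=\lceil4rk_n\rceil\ge K$. The construction uses a large constant $A$
and a small constant $c_1$. It produces a spline $m_1$, an interval $V$ on
which $m_1=0$, and a spline $v$ that vanishes outside $V$ and satisfies
$0\le v\le1=\|v\|$. We then set $m_0=m_1+\Delta v$.

We select $L\le K$ distinct pieces of $m_1$, including the zero piece, and
call them \emph{nodes}. Each node $y$ comes with a union $E_y$ of knot
intervals on which $m_1=y$. The number $L$ depends only on $S$ and the
knots, and we put
\[
\delta=c_1n^{-1/(2L)},\qquad\gamma=\delta/K.
\]

\medskip\noindent{\it Step 1. The top level.}
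For an index $l_0$ specified below, define the spline
\[
m^{\rm top}(x)=\gamma\sum_{l=l_0}^{K-1}(t_l-x)^{r-1}I(x\ge t_l).
\]
For $l_0\le j\le K-1$, its piece on $I_{j+1}$ is
$y_j(x)=\gamma\sum_{l=l_0}^j(t_l-x)^{r-1}$. These $K-l_0$ pieces form the
top level of nodes, with $E_{y_j}=I_{j+1}$. For $0\le x<t_{l_0}$, the terms
of the sum are positive and nondecreasing in $l$. Hence
$0<y_j(x)\le\delta$, and $y_{j'}(x)-y_j(x)\ge y_{j'}(x)/K$ when $j'>j$.

\medskip\noindent{\it Step 2. The case $S=1$.}
Take $l_0=1$, $m_1=m^{\rm top}$ and $V=E_0=I_1$, so that $L=K$. Put
\[
v(x)=(1-x/t_1)^{r-1}I(x<t_1),\qquad\rho=K^{Ak},\qquad
\Delta=\gamma t_1^{r-1}/\rho.
\]
On $V$ we have $\Delta v(x)=y_1(x)/\rho$. Thus Lemma \ref{lem:weights}
applies at each $x\in V$, with $t=\Delta v(x)$ and a single level. Lemma
\ref{lem:move} applies to every node with $M=1$.

\medskip\noindent{\it Step 3. The ladder, when $S=(D+2)2^D$.}
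Let $\cI=[0,(2r+1)c_hS/K]$, which is contained in $[0,1/2]$. Let $t_{l_0}$
be the first knot at or beyond its right end. Then $l_0\le C_0S\le K/2$.

Cut $\cI$ into $S$ equal slots. Each slot contains $2r-1$ consecutive knot
intervals, and we call the middle one its \emph{core}. The sum of the $r$
Bsplines that are nonzero on the core is the \emph{plateau} of the slot. It
takes values in $[0,1]$, equals one on the core and vanishes outside the
slot.

Group the slots from left to right into rows $a=1,\dots,2^D$, and number
the $D+2$ slots of each row by $i=0,\dots,D+1$. Put
\[
\rho=K^{Ak/2^D},\qquad\Delta=\gamma K^{-r}(K\rho)^{-(D+2)},
\]
and define the constants
\[
y_{ij}=j\Delta\rho(K\rho)^i,\qquad0\le i\le D,\quad1\le j\le2^i.
\]
For $i\le D$, give slot $i$ of row $a$ the height $y_{ij}$ with
$j\equiv a\pmod{2^i}$. Give the last slot of each row the height zero. Let
$m_1$ be $m^{\rm top}$ plus the sum of the plateaus multiplied by their
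heights. Let $V$ be the last slot of row $2^{D-1}$, and let $v$ be its
plateau.

The nodes are $0$, the constants $y_{ij}$, which form level $i$, and the
top level. Thus
\[
L=2^{D+1}+K-l_0\ge K-C_0S.
\]
Also $L\le K$, because different nodes are in use on different knot
intervals. For $y=0$ and $y=y_{ij}$, let $E_y$ be the union of the cores of
the slots of height $y$.

If $\cI$ is cut into $M=2^{D-i}$ equal cells, each cell consists of $2^i$
rows and contains exactly one core of height $y_{ij}$. The slot $V$ lies
immediately to the left of the midpoint of $\cI$, so it is in cell
$\lceil M/2\rceil$. Hence Lemma \ref{lem:move} applies to all $x\in V$, with
$M=2^{D-i}$ at level $i$, with $M=2^D$ for the zero node, and with $M=1$
and the interval $[0,1]$ at the top level.

Since $2^i\le K$, level $i$ lies in
$[\Delta\rho(K\rho)^i,\Delta(K\rho)^{i+1}]$ and satisfies (ii) of Lemma
\ref{lem:weights}. For $x\in V$ we have $t_{l_0}-x\ge1/K$, so each top node
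is at least $\gamma K^{1-r}\ge\Delta(K\rho)^{D+2}$. Therefore Lemma
\ref{lem:weights} applies at each $x\in V$ with $t=\Delta v(x)$. There are
$2^i$ nodes below level $i$ and $2^{D+1}$ nodes below the top level.

\medskip\noindent{\it Step 4. The covariate densities.}
In either case, for $x\in V$ let $w_y(x)$ be the Lagrange weights of the
nodes $y(x)$ at $t=\Delta v(x)$. Put $\wt w_0=w_0-1$, and $\wt w_y=w_y$ for
the other nodes, so that $\sum_y\wt w_y=0$. Let $G_y$ be the function given
by Lemma \ref{lem:move} for $E_y$. Define
\[
f_0=1,\qquad f_1(z)=1+\sum_y\int_V\wt w_y(x)G_y(x,z)dx.
\]
Each $G_y(x,\cdot)$ integrates to one, so $f_1$ does too.

In Step 3, the two lemmas bound $|\wt w_y(x)|\,\|G_y(x,\cdot)\|_{C^q}$ by
\[
\frac K\rho K^{Ck/2^D},\qquad
2\left(\frac{2K}\rho K^{Ck/2^D}\right)^{2^i},\qquad
2\left(\frac2\rho\right)^{2^{D+1}}K^{K+Ck},
\]
for the zero node, level $i$ and the top level, respectively. In Step 2
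they bound it by $4K^{K+Ck}/\rho$. Here $C$ does not depend on $A$. Since
$k\ge K$, and $K\ge2^D$ in Step 3, a large constant $A$ makes $\rho\ge2K$
and makes each of these bounds at most $(1-c_f)/K$. Hence
\begin{equation}\label{eq:budget}
\sum_y|\wt w_y(x)|\,\|G_y(x,\cdot)\|_{C^q}\le1-c_f,\qquad x\in V.
\end{equation}
It follows that $f_1$ is a pdf with $\|f_1-1\|_{C^q}\le1-c_f$.

The derivatives of order less than $r$ of $v$ and of the plateaus are at
most $CK^{r-1}$, and their multipliers are at most $C\gamma K^{1-r}$. Thus
$m_0$, $m_1$ and their derivatives of order less than $r$ are at most
$C\delta$. For small $c_1$, both pairs belong to $\Theta_K^q$.

\medskip\noindent{\it Step 5. The observed laws.}
Since $m_1=0$ on $V$ and $m_1=y$ on $E_y$, the difference between the two
pdfs of $(W,Y)$ is
\begin{eqnarray}
&&\int_V\Big[\kappa\{x,\Delta v(x)\}-\sum_yw_y(x)\kappa\{x,y(x)\}\Big]dx
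\nonumber\\
&&\quad+\sum_y\int_V\wt w_y(x)\Big[\kappa\{x,y(x)\}
-\int G_y(x,z)\kappa\{z,y(z)\}dz\Big]dx.\label{eq:diff}
\end{eqnarray}
The first integrand is the error of interpolation at $L$ nodes. The nodes
and the evaluation point lie in $[0,\delta]$. By (\ref{eq:deriv}), its norm
in $\cH$ is at most $C\delta^L\le Cc_1n^{-1/2}$.

Every node satisfies $|y(z)|\le(1+|z|)^{r-1}$ for complex $z$. By
(\ref{eq:growth}), the entire function $z\mapsto\kappa\{z,y(z)\}$ has norm
at most $e^{Ck}$ on the circle $|z|=k^{1/(2r)}$. For $n\ge n_0$, it
therefore differs on $[0,1]$ from its Taylor polynomial of degree $k-1$ by
at most
\[
2e^{Ck}k^{-k/(2r)}=n^{-2+o(1)}\le1/n.
\]
The function $G_y$ reproduces the Taylor polynomial, and
$\|G_y(x,\cdot)\|\ge1$. By (\ref{eq:budget}), the second line of
(\ref{eq:diff}) thus has norm at most $2/n$. For small $c_1$ and $n\ge n_0$,
the norm of (\ref{eq:diff}) is at most $n^{-1/2}$. This proves the bound on
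the divergence.

\medskip\noindent{\it Step 6. The separation.}
We have $\|m_0-m_1\|=\Delta$ and $k(\log K)^3\le C\xi\log n$. In Step 2,
\[
\log\frac1\Delta\le\frac{\log n}{2K}+Ck\log K\le\frac{\log n}{2K}(1+CK\xi).
\]
In Step 3, $(D+2)/2^D=(D+2)^2/S\le C(\log K)^2/S$, so
\[
\log\frac1\Delta\le\frac{\log n}{2(K-C_0S)}+C(D+2)\log\rho
\le\frac{\log n}{2K}\left(1+\frac{2C_0S}K+\frac{CK\xi}S\right).
\]
Since $S\ge6$ in Step 3, both bounds give (\ref{eq:sep}). \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

Let $S^*=K\min\{1/(2C_0),\sqrt\xi\}$, so that
$K\xi/S^*\le2C_0\xi+\sqrt\xi$. If $S^*<6$, take $S=1$. Otherwise take the
largest $S=(D+2)2^D$ not exceeding $S^*$, which is at least $S^*/3$. In both
cases,
\[
(S-1)/K\le\sqrt\xi,\qquad K\xi/S\le6(2C_0\xi+\sqrt\xi).
\]
For the pairs in Proposition \ref{pro:pair}, the divergence between the two
laws of the whole sample is at most one. By the two point method
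\citep[Theorem 2.2]{tsybakov2009}, every test then has an error probability
at least $1/(4e)$ under one of the two laws. Consequently every estimator
has risk at least $\|m_0-m_1\|/(8e)$ under one of them. Now apply
(\ref{eq:sep}). The factor $1/(8e)$ can be absorbed into $C$, because
$\xi(\log n)/K\ge(\log2)^3$. \qed

\subsection{Proof of Proposition \ref{pro:stab}}\label{app:stab}

Write $|T|_1$ for the sum of the absolute values of the coefficients of a
polynomial $T$. This norm is submultiplicative. If $T(x,y)$ has total degree
at most $d$, then
\begin{equation}\label{eq:test}
\left|\int_0^1T\{x,\wt m(x)\}\wt f(x)dx-\int_0^1T\{x,m(x)\}f(x)dx\right|
\le d!\,|T|_1\,\tau.
\end{equation}
Let $I_j^\circ$ be the middle half of $I_j$. For complex polynomials $g$ and
$h$ of degree at most $d$,
\begin{equation}\label{eq:poly}
|g|_1\le C^{d+1}\|g\|,\qquad
\int_{I_j^\circ}|g|^2\ge K^{-C(d+1)}\|g\|^2,\qquad
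\|gh\|\ge C^{-(d+1)}\|g\|\,\|h\|.
\end{equation}
The first two inequalities follow by expanding $g$ in the Legendre
polynomials of $[0,1]$ and of $I_j^\circ$. The third follows from the first,
because the Mahler measure is multiplicative and lies between
$2^{-d}|g|_1$ and $|g|_1$.

Let $p_j$ and $\wt p_j$ be the pieces of $m$ and $\wt m$. By
(\ref{eq:poly}), their norms are at most $K^C$. Choose $j$ to maximize
$\Delta=\|\wt p_j-p_j\|$. Then $\|\wt m-m\|\le\Delta\le K^C$, and we may
assume that $\Delta>0$.

Let $I_l$ have midpoint $x_l$ and half length $a_l$. With ${\rm Ch}_k$ the
Chebyshev polynomial of degree $k$, put
\[
\lambda_l(x)=\left[{\rm Ch}_k\{1+a_l^2-(x-x_l)^2\}\right]^2.
\]
This polynomial is nonnegative, has degree $4k$ and satisfies
$|\lambda_l|_1\le C^k$. Since
${\rm Ch}_k(1+s)\ge(1+\sqrt{2s})^k/2$ for $s\ge0$,
\[
\lambda_l\le1\ \mbox{ on }[0,1]\setminus I_l,\qquad
\lambda_l\ge\Lambda\equiv e^{ck/K}/4\ \mbox{ on }I_l^\circ.
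\]

To prove (\ref{eq:stab2}), take $T=\lambda_j(x)\{y-p_j(x)\}^2$. Its integral
under $(m,f)$ is at most $K^C$, because the integrand vanishes on $I_j$. Its
integral under $(\wt m,\wt f)$ is at least $\Lambda K^{-C}\Delta^2$. Now
(\ref{eq:test}) gives (\ref{eq:stab2}).

For the other claims, take $k=\lceil AK^2\log K\rceil$ with a large constant
$A$, so that $\Lambda\ge K^{cAK}/4$. Write $\Omega$ for any quantity of the
form $\exp\{CK^2(\log K)^2\}$. Let $P_1=p_j,P_2,\dots,P_J$ be the distinct
pieces of $m$, and define
\[
Q(x,y)=\prod_{a=1}^J\{y-P_a(x)\}.
\]
This polynomial vanishes on the graph of $m$. We first show that it is small
on the graph of $\wt m$.

Put $Q_l(x)=Q\{x,\wt p_l(x)\}$, which has degree at most $rK$, and choose
$l$ to maximize $\zeta=\|Q_l\|$. If $\zeta>0$, take
$T=\lambda_l(x)Q_l(x)Q(x,y)/\zeta$. Its integral under $(m,f)$ is zero.
Under $(\wt m,\wt f)$, the interval $I_l$ contributes at least
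$c_f\Lambda K^{-CK}\zeta\ge2\zeta$, and the other intervals together
contribute at most $\zeta$ in absolute value. The degree of $T$ is at most
$Ck$, and $|T|_1\le C^kK^{CK}$. Thus (\ref{eq:test}) gives
\begin{equation}\label{eq:zeta}
\sup_{x\in[0,1]}|Q\{x,\wt m(x)\}|\le\zeta\le\Omega\tau.
\end{equation}

It remains to show that $\wt p_j$ is close to $p_j$, and not merely to some
piece of $m$. Put
\[
z(x)=p_j(x)+\ii\Delta,\qquad g(x)=\prod_{a=2}^J\{z(x)-P_a(x)\},\qquad
u=y-p_j(x),
\]
and let
\[
T_0(x,y)=\frac{Q(x,y)-u\,g(x)}{z(x)-y}
=-u\sum_{a=2}^J\ \prod_{2\le b<a}\{z(x)-P_b(x)\}\prod_{a<b\le J}\{y-P_b(x)\}.
\]
The second expression shows that $T_0$ is a polynomial with
$|T_0|_1\le K^{CK}$. Let $\bar g$ have the conjugate coefficients of $g$,
and take $T=\lambda_j\,{\rm Re}(\bar gT_0)/\|g\|$. Again the degree is at
most $Ck$ and $|T|_1\le C^kK^{CK}$. For real $x$ and $y$ we have
$z(x)-y=\ii\Delta-u$, so
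\begin{equation}\label{eq:T}
T(x,y)=\lambda_j(x)\frac{|g(x)|^2}{\|g\|}\,\frac{u^2}{\Delta^2+u^2}
+\lambda_j(x)\,{\rm Re}\,\frac{\bar g(x)Q(x,y)}{\|g\|(\ii\Delta-u)}.
\end{equation}

On the graph of $m$, the second term of (\ref{eq:T}) vanishes. The first
vanishes on $I_j$ and is at most $\|g\|$ elsewhere. Hence the integral of
$T$ under $(m,f)$ is at most $\|g\|$.

On the graph of $\wt m$, the second term is at most $\Omega\tau/\Delta$ in
absolute value, by (\ref{eq:zeta}). The first term is nonnegative, and on
$I_j$ we have $u=\wt p_j-p_j$ and $|u|\le\Delta$. By (\ref{eq:poly}), its
integral is at least
\[
\frac{c_f\Lambda}{2\Delta^2\|g\|}\int_{I_j^\circ}|g(\wt p_j-p_j)|^2
\ge\Lambda K^{-CK}\|g\|\ge2\|g\|.
\]
Therefore (\ref{eq:test}) gives $\|g\|\le\Omega\tau+\Omega\tau/\Delta$. As
$\Delta\le K^C$, we obtain
\[
\Delta\|g\|\le\Omega\tau.
\]

Each factor of $g$ has imaginary part $\Delta$ on $[0,1]$, so
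$\|g\|\ge\Delta^{J-1}$. Thus $\Delta^K\le K^{CK}\Delta^J\le\Omega\tau$,
which proves (\ref{eq:stab1}). Using the real parts instead gives
$\|g\|\ge\|\prod_{a\ge2}(p_j-P_a)\|$. This number is positive, and its
minimum over the possible indices $j$ depends only on $m$. The last claim
follows. \qed

\subsection{Proofs of Theorem \ref{th:upper} and Corollary \ref{cor:rate}}
\label{app:upper}

By Jensen's inequality and the normal moments,
$E\{H_s(W,\sigma_U)^2H_l(Y,\sigma_\epsilon)^2\}\le C^{s+l}s!\,l!$ on
$\Theta_K$. Hence
\[
E\|\wh\mu-\mu(m,f)\|_*^2\le n^{-1}\sum_{s,l\ge0}\frac{C^{s+l}}{(s+l)!}
\le\frac Cn.
\]
By the definition of the estimator, $\tau=\|\mu(\wh m,\wh f)-\mu(m,f)\|_*$
is at most $2\|\wh\mu-\mu(m,f)\|_*+1/n$. Thus $E\tau\le Cn^{-1/2}$. The
first bound of Theorem \ref{th:upper} follows from (\ref{eq:stab1}) and
Jensen's inequality. The second follows from (\ref{eq:stab2}) with
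$k=\lfloor k_n/10\rfloor$, for which $C^k(4k+2r)!=n^{2/5+o(1)}$. The
root-$n$ statement follows from the last part of Proposition
\ref{pro:stab}.

We turn to Corollary \ref{cor:rate}. In (a), $\log K\le\log\log n$, so
$\xi\le(\log K)^2$ and Theorem \ref{th:lower} gives the right side of
(\ref{eq:intro}). If $K\le(\log n)^{1/3}$, the first bound of Theorem
\ref{th:upper} gives $\log(1/R_{n,K})\ge\{1-o(1)\}(\log n)/(2K)$. If
$K>(\log n)^{1/3}$, the second bound gives
$\log(1/R_{n,K})\ge ck_n/K-C\log K$. This is at least $ck_n/(2K)$ when the
constant in the range of $K$ is small enough, and here
$k_n\ge\log n/(3\log K)$. This proves (a).

In (b), $\xi\to0$ and eventually $K\le(\log n)^{1/3}$, so the two bounds just
used agree to first order.

In (c), bounded $K_n$ gives a polynomial rate by Theorem \ref{th:upper}.
Otherwise, pass to a subsequence on which $K\to\infty$. Merge the knot
intervals into $K'=\lfloor K/s\rfloor$ consecutive groups of $s$ to $2s-1$
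intervals, choosing $s$ so that $K'\to\infty$ and $K'\le\log\log n$. The
remaining knots satisfy Condition \ref{c:knots} with constant $2c_h$, and
they define a submodel. Theorem \ref{th:lower} applied to this submodel
gives $R_{n,K}\ge n^{-o(1)}$ along the subsequence. \qed

\subsection{Proof of Theorem \ref{th:var}}\label{app:var}

Fix $x_0\in[0,1]$ and let $\varphi=\bB_r\trans(x_0)\bG^{-1}\bS$. Then
$E\varphi^2=\sigma^2(x_0)$ and $E(\varphi\mid X)=0$. Define
$F(x,t)=\int\varphi\,\kappa(x,t)\,dw\,dy$. Since
$\int\varphi^2\pi\le\sigma^2(x_0)$, integration against $\varphi$ is a
linear functional on $\cH$ of norm at most $\sigma(x_0)$. In particular $F$
is entire.

For each $j$, the entire function $F\{x,p_j(x)\}$ vanishes almost everywhere
on $I_j$, so it vanishes identically. For all but finitely many $x\in[0,1]$,
the function $F(x,\cdot)$ therefore has $J$ distinct zeros
$P_1(x),\dots,P_J(x)$ in $[-B,B]$, one of which is $m(x)$. Newton's
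interpolation formula and (\ref{eq:deriv}) give
\[
|F(x,t)|\le\sigma(x_0)(C/\sqrt J)^J\prod_{a=1}^J|t-P_a(x)|,\qquad|t|\le B.
\]
Dividing by $|t-m(x)|$ and letting $t\to m(x)$, we obtain
\[
|\partial_tF\{x,m(x)\}|\le\sigma(x_0)(2B)^{J-1}(C/\sqrt J)^J.
\]
The Bsplines sum to one, so $\bS_\bb\trans{\bf1}$ is the score for adding a
constant to $m$. Hence
\[
1=\bB_r\trans(x_0){\bf1}=E(\varphi\,\bS_\bb\trans{\bf1})
=\int_0^1\partial_tF\{x,m(x)\}f(x)dx.
\]
The last two displays prove that $\sigma^2(x_0)\ge(cJ)^J$.

For the second claim, it suffices to show that $B$ stays bounded and that
$J\ge cK$. Constants may now depend on $m^*$ and on the constant in the
approximation bound. On $I_j$, the piece $p_j$ is within $CK^{-r}$ of the
Taylor polynomial of $m^*$ of degree $r-1$ at the midpoint of $I_j$. Their
difference has degree less than $r$, so it is at most $CK^{-1}$ on $[0,1]$.
Thus the pieces are uniformly bounded.

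There is an interval on which $|m^{*(r)}|\ge c$, and for large $K$ it
contains at least $cK$ knot intervals. Suppose that the same polynomial $P$
is the piece on $rs+1$ of them. Taking the midpoint of every $s$th one gives
$r+1$ points at mutual distances at least $s/(c_hK)$. The divided difference
of order $r$ of $m^*-P$ at these points is at least $c/r!$ in absolute
value. It is also at most $CK^{-r}(K/s)^r$. Hence $s\le C$. Each polynomial
therefore serves a bounded number of these intervals, and $J\ge cK$. \qed

\begin{thebibliography}{99}

\bibitem[Berry et al.(2002)]{bcr2002}
Berry, S. M., Carroll, R. J. \& Ruppert, D. (2002), `Bayesian smoothing and
regression splines for measurement error problems', {\it Journal of the
American Statistical Association} {\bf 97}, 160--169.

\bibitem[Butucea \& Taupin(2008)]{bt2008}
Butucea, C. \& Taupin, M.-L. (2008), `New M-estimators in semi-parametric
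regression with errors in variables', {\it Annales de l'Institut Henri
Poincar\'e, Probabilit\'es et Statistiques} {\bf 44}, 393--421.

\bibitem[Carroll et al.(1999)]{cmr1999}
Carroll, R. J., Maca, J. D. \& Ruppert, D. (1999), `Nonparametric regression
in the presence of measurement error', {\it Biometrika} {\bf 86}, 541--554.

\bibitem[de Boor(1978)]{deboor1978}
de Boor, C. (1978), {\it A Practical Guide to Splines}, Springer, New York.

\bibitem[Fan \& Truong(1993)]{ft1993}
Fan, J. \& Truong, Y. K. (1993), `Nonparametric regression with errors in
variables', {\it Annals of Statistics} {\bf 21}, 1900--1925.

\bibitem[Heinrich \& Kahn(2018)]{hk2018}
Heinrich, P. \& Kahn, J. (2018), `Strong identifiability and optimal minimax
rates for finite mixture estimation', {\it Annals of Statistics} {\bf 46},
2844--2870.

\bibitem[Jiang et al.(2018)]{jmc2018}
Jiang, F., Ma, Y. \& Carroll, R. J. (2018), `A spline-assisted
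semiparametric approach to nonparametric measurement error models',
arXiv:1804.00793.

\bibitem[Lindsay(1989)]{lindsay1989}
Lindsay, B. G. (1989), `Moment matrices: applications in mixtures',
{\it Annals of Statistics} {\bf 17}, 722--740.

\bibitem[Meister(2007)]{meister2007}
Meister, A. (2007), `Deconvolving compactly supported densities',
{\it Mathematical Methods of Statistics} {\bf 16}, 63--76.

\bibitem[Stefanski(1989)]{stefanski1989}
Stefanski, L. A. (1989), `Unbiased estimation of a nonlinear function of a
normal mean with application to measurement error models',
{\it Communications in Statistics, Theory and Methods} {\bf 18}, 4335--4358.

\bibitem[Taupin(2001)]{taupin2001}
Taupin, M.-L. (2001), `Semi-parametric estimation in the nonlinear
structural errors-in-variables model', {\it Annals of Statistics} {\bf 29},
66--93.

\bibitem[Tsiatis \& Ma(2004)]{tm2004}
Tsiatis, A. A. \& Ma, Y. (2004), `Locally efficient semiparametric
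estimators for functional measurement error models', {\it Biometrika}
{\bf 91}, 835--848.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A. B. (2009), {\it Introduction to Nonparametric Estimation},
Springer, New York.

\bibitem[Wu \& Yang(2020)]{wy2020}
Wu, Y. \& Yang, P. (2020), `Optimal estimation of Gaussian mixtures via
denoised method of moments', {\it Annals of Statistics} {\bf 48},
1981--2007.

\end{thebibliography}

\end{document}
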